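# Streaming generalized canonical correlation analysis in a Hilbert space: convergence without a penalty and critical step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The streaming generalized canonical correlation analysis of Monnez runs an Oja process in parallel with a recursive estimator of a metric, the inverse of a covariance matrix. For functional or kernel data this inverse is unbounded and the sample analysis can be completely degenerate. We prove that the process nevertheless converges almost surely, with no penalty or truncation, for bounded or Gaussian data and suitable step sizes $an^{-\alpha}$. For Gaussian data we find the exact ranges of $\alpha\in(0,1]$. When all past observations are used, every $\alpha$ is admissible. When only the current observation is used, the process converges for all centered laws if and only if $\alpha\ge 1/2$, and for all laws if and only if $\alpha\ge 2/3$. For each centered law we give a necessary and sufficient condition on the covariance spectrum.

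**Keywords:** functional data; implicit regularization; Oja process; stochastic approximation; streaming gCCA

## 1. Introduction

Let $H=H^1\oplus\dots\oplus H^q$, $q\ge2$, be an orthogonal sum of separable real Hilbert spaces. We write $x^l$ for the $l$th block of a vector $x$, $x\otimes y$ for the operator $z\mapsto\langle y,z\rangle x$, and $\|A\|$ for the operator norm of $A$. Let $Z$ be a square integrable random vector in $H$ with expectation $m$ and covariance operator $C$. Let $Q$ be the block diagonal part of $C$ and $\mu_1\ge\mu_2\ge\cdots$ its eigenvalues. The relation $u_n\asymp v_n$ means that $u_n/v_n$ stays between two positive constants.

In finite dimension, generalized canonical correlation analysis (gCCA, Carroll 1968) is the principal component analysis (PCA) of $Z$ with the metric $M=Q^{-1}$. Monnez (2024) performs it on a data stream by two recursions sharing the same step sizes. The first estimates $M$. The second is a process of Oja and Karhunen (1985) fed with this estimate. His proof that the first converges rests on the smallest eigenvalue of $Q$.

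When the blocks are curves or kernel features, $Q$ is compact and there is no bounded $M$ to converge to. The sample analysis also collapses. If $n$ observations are affinely independent in every block, each block reproduces every centered vector of scores, and all sample canonical correlations equal 1 (Leurgans, Moyeed and Silverman 1993). *What does the streaming process do in this situation, if it is left as it is?*

The usual remedy is a batch method with explicit regularization. Leurgans, Moyeed and Silverman (1993) use a roughness penalty; see also King (2015). For two blocks, bounded kernels and a compact cross-correlation operator, Fukumizu, Bach and Gretton (2007) prove convergence in probability with a ridge parameter $\varepsilon_n\to0$ such that $n^{1/3}\varepsilon_n\to\infty$. Fan and Lian (2016) study minimax rates. For the population problem, see Dauxois and Pousse (1976) and Yamamoto and Terada (2026). The streaming analyses of Bhatia et al. (2018) and Gao et al. (2019) are finite-dimensional.

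We borrow several ideas. The recursion for $M$ is a version of the iteration of Landweber (1951). The regularizing effect of such iterations is well known in regression (Yao, Rosasco and Caponnetto 2007; Ying and Pontil 2008), as are the effective dimension and the measurement of errors relative to $Q+\varepsilon I$ (Caponnetto and De Vito 2007). The role of the product of step size and dimension is familiar in high-dimensional online PCA (see Dey 2026). Our cone argument goes back to Perron (1929).

We show here that the estimator of the metric, although it diverges, supplies the regularization that the analysis needs. Section 2 gives an almost sure (a.s.) convergence theorem and Section 3 its particular cases. Section 4 gives the exact conditions for Gaussian data. One consequence concerns the lower bound $2/3$ on $\alpha$ in the theorem of Monnez. For Gaussian data it can be dropped in finite dimension, but in a Hilbert space it is the true threshold: below it, a translation of the data can destroy convergence. Section 5 treats kernel gCCA, and Section 6 contains the proofs.

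## 2. Almost sure convergence theorem

### 2.1 Formulation

Assume:

(H1a) $Q$ is injective.

The map $Q^{1/2}x\mapsto\langle x,Z^l-m^l\rangle$, $x\in H^l$, extends to an isometry $I_l$ from $H^l$ into $L^2$. Define a self-adjoint operator $R$ by $\langle Ru,u\rangle=\operatorname{Var}(\sum_lI_lu^l)$. Then
$$C=Q^{1/2}RQ^{1/2},\qquad 0\le R\le qI .$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the min-max values of $R$, fix $r<\dim H$ and assume:

(H1b) $\lambda_1>\dots>\lambda_r>\lambda_{r+1}$.

Then $\lambda_1,\dots,\lambda_r$ are simple eigenvalues, with unit eigenvectors $v_1,\dots,v_r$. No compactness is required. The $i$th general component of gCCA is $\lambda_i^{-1/2}\sum_lI_lv_i^l$, and the canonical components are the variables $I_lv_i^l$ up to normalization.

### 2.2 The processes

Let $(Z_n)$ be i.i.d. observations of $Z$, one for each step. Let $\bar Z_n$ and $C_n$ be the mean and the covariance operator (with divisor $n$) of the first $n$, and $Q_n$ the block diagonal part of $C_n$. Fix $\omega\in[0,1]$ and a bounded block diagonal operator $M_0$. For $n\ge1$ and $i\le r$, let
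$$M_n=M_{n-1}-a_n(Q_nM_{n-1}-I),$$
$$S_n=(1-\omega)C_n+\omega(Z_n\otimes Z_n-\bar Z_n\otimes\bar Z_n),\qquad B_n=M_nS_n,$$
$$\tilde X^i_{n+1}=(I+a_nB_n)\tilde X^i_n,\qquad U_{n+1}=(1-a_n)U_n+a_nB_n,\quad U_1=0 .$$
Let $(X^1_{n+1},\dots,X^r_{n+1})$ be the Gram–Schmidt orthonormalization of $(\tilde X^1_{n+1},\dots,\tilde X^r_{n+1})$ for the form $\langle Q_n\cdot,\cdot\rangle$, whenever it exists, and let
$$\Lambda^i_{n+1}=\langle Q_nU_{n+1}X^i_{n+1},X^i_{n+1}\rangle .$$
These are the processes of Monnez (2024, Section 5.3) with batches of size one and constant weights; his $Q_{n+1}$ is our $Q_n$. He orthogonalizes at every step, a triangular operation which leads to the same $X_n^i$.

We call a realization of $(X^i_n)$ *consistent* if the estimated components $\langle (X_n^i)^l,Z^l-\bar Z^l_{n-1}\rangle$, regarded as functions of a new observation $Z$, converge in $L^2$ to $\pm I_lv_i^l$, with the same sign for all $l$. Equivalently,
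$$Q^{1/2}X^i_n\to\pm v_i\quad\text{and}\quad\langle (X_n^i)^l,\bar Z^l_{n-1}-m^l\rangle\to0\ \text{ for all } l. \tag{1}$$
The vectors $X_n^i$ themselves need not converge, since $v_i$ need not be in the range of $Q^{1/2}$.

Put
$$t_n=1+\sum_{k=1}^na_k,\quad G_n=Q+t_n^{-1}I,\quad d_n=\sum_j\frac{t_n\mu_j}{1+t_n\mu_j},\quad h_n=1+\langle G_n^{-1}m,m\rangle .$$
We use the following assumptions.

(H2) A.s., $I+a_nB_n$ is invertible for all $n$.

(H3) $a_n=an^{-\alpha}$, with $a>0$ and $0<\alpha\le1$.

(H4) The vectors $\tilde X^1_1,\dots,\tilde X^r_1$ and the sequence $(Z_n)$ are independent. In some orthonormal basis $(e_j)$, each $\tilde X^i_1$ has independent coordinates with atomless laws.

(H5a) $Z$ is bounded. (H5b) $Z$ is Gaussian.

(H6) Either $\omega=0$, or there exists $\gamma>0$ such that

- under H5a, $a_nt_nh_n=O(n^{-\gamma})$;
- under H5b, $a_nd_nh_n\to0$ and $a_nh_n=O(n^{-\gamma})$.

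Assumption H2 is also made by Monnez. It excludes at most countably many values of $a$, because $\det(I+a_nB_n)$ is a polynomial in $a$, equal to 1 at 0, whose degree is bounded in terms of $n$.

**Theorem 1.** *Under H1a,b, H2, H3, H4, H5a or H5b, and H6, the following holds a.s. The orthonormalization exists for all large $n$ and, for $i\le r$, $(X^i_n)$ is consistent, $\Lambda^i_n\to\lambda_i$ and $\|X_n^i\|^2=o(t_n)$.*

The convergence of $M_n$ is replaced in the proof by the next lemma. It shows that $M_n$, which in general is neither self-adjoint nor commuting with $Q$, behaves like a ridge inverse with parameter $1/t_n$.

**Lemma 1.** *Assume H1a, H3, and H5a or H5b. There are deterministic functions $\Phi_n$ of $Q$ such that $0\le\Phi_n\le t_nI$, $Q\Phi_n\le I$, $Q\Phi_n\to I$ strongly, and $\frac12G_n^{-1}\le\Phi_n\le2G_n^{-1}$ for large $n$, for which a.s.*
$$\|G_n^{1/2}(M_n-\Phi_n)G_n^{1/2}\|+a_n^{-1}\|G_n^{1/2}(M_n-M_{n-1})G_n^{1/2}\|=O(t_n^{-\alpha/4}).$$

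## 3. Particular cases

Let A denote the assumptions of Theorem 1 other than H6. We have $t_n\asymp n^{1-\alpha}$ for $\alpha<1$ and $t_n\asymp\log n$ for $\alpha=1$. Moreover $h_n=O(t_n)$, and $d_n=o(t_n)$ by dominated convergence. Checking H6 gives:

**Corollary 1.** *Under A, the conclusions of Theorem 1 hold in each of the following cases:*

*(i) $\omega=0$;*

*(ii) $m=0$ and $\alpha>1/2$;*

*(iii) $\alpha>2/3$.*

*For Gaussian $Z$, the values $\alpha=1/2$ in (ii) and $\alpha=2/3$ in (iii) are also allowed.*

In finite dimension, $d_n$ and $h_n$ are bounded, so H6 then holds for Gaussian data whatever $\alpha$ and $m$.

The gap between (ii) and (iii) arises because $Z_n\otimes Z_n-\bar Z_n\otimes\bar Z_n$ is not invariant under translation. A small change of the process closes it.

**Corollary 2.** *Replace this term of $S_n$ by $(Z_n-\bar Z_n)\otimes(Z_n-\bar Z_n)$. Under A, the conclusions of Theorem 1 then hold for $\alpha>1/2$ and every $m$.*

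## 4. Application to Gaussian functional data: critical step sizes

For Gaussian data H2 always holds. Indeed $\det(I+a_nB_n)$ is a continuous polynomial in $(Z_1,\dots,Z_n)$ and equals 1 at the point $(m,\dots,m)$ of the support. The zero set of such a polynomial has Gaussian measure 0 or 1 (Bogachev 1998, Section 5.10).

**Theorem 2.** *Let $Z$ be centered Gaussian and $\omega=1$. Assume H1a,b, H3 and H4. If*
$$\mu_j=o\big(j^{-(1-\alpha)/\alpha}\big), \tag{2}$$
*the conclusions of Theorem 1 hold. Otherwise $(X^1_n)$ is a.s. not consistent.*

For example, if each block is a Brownian motion in $L^2[0,1]$, then $\mu_j\asymp j^{-2}$ and the process is consistent exactly when $\alpha>1/3$.

**Theorem 3.** *Let $\omega=1$ and $r=1$. Assume H4 and H3 with $\alpha<2/3$. There exist a centered Gaussian vector $Y$ with three blocks, satisfying H1a,b, and a vector $m$, such that $(X^1_n)$ is a.s. consistent for $Z=Y$ and a.s. not consistent for $Z=Y+m$.*

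For $\alpha<1/2$, the construction of Section 6.6 with $b=(1-\alpha)/\alpha$ gives a centered law violating (2). Hence:

**Corollary 3.** *Under H3 and H4, the exponents for which the process is a.s. consistent for every Gaussian law satisfying H1a,b, with any number of blocks, are exactly the following.*

| Observations used in $S_n$ | Centered laws | All laws |
|---|---|---|
| all up to step $n$ ($\omega=0$) | $0<\alpha\le1$ | $0<\alpha\le1$ |
| the current one ($\omega=1$) | $1/2\le\alpha\le1$ | $2/3\le\alpha\le1$ |

We do not claim sharpness for bounded data, nor rates of convergence.

## 5. Application to streaming kernel gCCA

Consider $q$ random variables and, for each, a bounded measurable kernel with separable reproducing kernel Hilbert space $H^l$. Let $Z^l$ be the feature vector of the $l$th variable. Then H5a holds, and H1a means that no nonzero function of $H^l$ is a.s. constant.

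Suppose that each $H^l$ is dense in the $L^2$ space of its variable. The range of $I_l$ is then the space of all centered square integrable functions of that variable. Thus Section 2.1 describes nonlinear canonical analysis, and for $q=2$, $\lambda_1-1$ is the maximal correlation. Corollary 1 yields:

**Corollary 4.** *In this setting, assume H1a,b, H2, H3 and H4, with $\omega=0$ or $\alpha>2/3$. The estimated components converge a.s. in $L^2$, up to sign, to the first $r$ nonlinear components, and $\Lambda^i_n\to\lambda_i$ a.s.*

For $\omega=0$, the implicit ridge parameter $1/t_n$ may decrease like $n^{-1+\alpha}$ with $\alpha$ arbitrarily small. The rank of $C_n$ grows with $n$, so this is not a statement about bounded memory.

## 6. Proofs of theorems

### 6.1 Notation and inequalities

The letters $K,c,\gamma$ denote positive constants that may change from line to line. In a.s. asymptotic bounds, $K$ may be random. Let $T_n$ be the $\sigma$-field generated by the initial vectors and $Z_1,\dots,Z_{n-1}$, and $E_n=E[\,\cdot\mid T_n]$. Put $Y_n=Z_n-m$, $\bar Y_n=\bar Z_n-m$ and
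$$N_n=Y_n\otimes Y_n-C+m\otimes Y_n+Y_n\otimes m .$$

For vectors, let $|x|_{\pm n}=\|G_n^{\pm1/2}x\|$, with $|x|_n=|x|_{+n}$. For operators, let
$$\|A\|_{\pm n}=\|G_n^{\pm1/2}AG_n^{\pm1/2}\|,\qquad\|A\|_{(n)}=\|G_n^{1/2}AG_n^{-1/2}\| .$$
Then $\|MA\|_{(n)}\le\|M\|_{+n}\|A\|_{-n}$, $\|C\|_{-n}\le q$ and $|m|^2_{-n}\le h_n$. Since $G_n$ is block diagonal, $E|Y_1|_{-n}^2=d_n$.

Let $\tau_{s,n}=a_s+\dots+a_{n-1}$, and let $s^+$ be the first $n$ with $\tau_{s,n}\ge1$. We call $[s,s^+]$ a *window*. Its length is $O(1/a_s)$, and $s^+=O(s)$. Since $G_n\le G_s\le(t_n/t_s)G_n$ for $n\ge s$, each of the norms above changes by a factor $1+o(a_n)$ in one step and $1+o(1)$ over a window.

We use four known inequalities.

(P1) (Minsker 2017, Theorem 3.1 and Section 3.2.) Let $A_k$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|A_k\|\le b$. Let $V=\sum EA_k^2\neq0$ and $\sigma^2\ge\|V\|$. If $u>0$ and $u^2\ge\sigma^2+bu/3$, then
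$$P\Big(\Big\|\sum A_k\Big\|>u\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\sigma^2+bu/3}\Big).$$

(P2) (Koltchinskii and Lounici 2017; Corollary 2 in the arXiv version.) Let $W_1,\dots,W_L$ be i.i.d. centered Gaussian vectors with covariance $\Sigma$. Let $x\ge1$ and $D=\operatorname{tr}\Sigma+x\|\Sigma\|$. With probability at least $1-e^{-x}$,
$$\Big\|\sum(W_k\otimes W_k-\Sigma)\Big\|\le K\big(\sqrt{L\|\Sigma\|D}+D\big).$$

(P3) (Bounded differences and Gaussian concentration; Boucheron, Lugosi and Massart 2013.) Each of the following holds with probability at least $1-e^{-x}$. A sum of $L$ independent centered vectors of norm at most $b$ has norm at most $b\sqrt L(1+\sqrt{2x})$. A centered Gaussian vector with covariance $\Sigma$ has norm at most $\sqrt{\operatorname{tr}\Sigma}+\sqrt{2x\|\Sigma\|}$.

(P4) (Rosenthal and Doob; Hall and Heyde 1980, Chapter 2.) For real martingale differences $\eta_k$ and $p\ge2$,
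$$E\max_n\Big|\sum_{k\le n}\eta_k\Big|^p\le K_p\Big(E\Big(\sum E_k\eta_k^2\Big)^{p/2}+\sum E|\eta_k|^p\Big).$$

### 6.2 Lemmas

Let $\ell_n=t_n\log(n+1)$ under H5a and $\ell_n=d_n+\log(n+1)$ under H5b.

**Lemma 2.** *There is a deterministic $K$ such that a.s., for all large $n$ and all $j\le n$, with $L=n-j+1$,*
$$\Big\|\sum_{k=j}^n(Y_k\otimes Y_k-C)\Big\|_{-n}\le K(\sqrt{L\ell_n}+\ell_n),\qquad\Big|\sum_{k=j}^nY_k\Big|_{-n}\le K\sqrt{L\ell_n}.$$

*Proof.* The second bound follows from P3, and the first from P2 in the Gaussian case. Take $x=4\log(n+1)$, a union bound over $j$, and the Borel–Cantelli lemma.

Under H5a, apply P1 to $A_k=G_n^{-1/2}(Y_k\otimes Y_k-C)G_n^{-1/2}$. We have $\|A_k\|\le Kt_n$ and $EA_k^2\le Kt_nG_n^{-1/2}CG_n^{-1/2}$, so we may take $\sigma^2=KLt_n$. For any fixed $x\ne0$, $\|EA_k^2\|\ge\operatorname{Var}(\langle Y_1,x\rangle^2)/|x|_0^4$. Hence either $A_k=0$ a.s. or $\operatorname{tr}V/\|V\|\le Kt_n^2$. We conclude in the same way. ∎

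In both cases $\ell_n/n=O(n^{-\alpha}\log^2n)$. Taking the block diagonal part does not increase $\|\cdot\|_{-n}$, so
$$\|Q_n-Q\|_{-n}\le\|C_n-C\|_{-n}=O(n^{-\alpha/3})\quad\text{a.s.} \tag{3}$$

**Proof of Lemma 1.** Choose $n_0$ with $a_k\|Q\|\le1$ for $k>n_0$. For $n\ge k\ge n_0$, let $A_{k,n}=\prod_{j=k+1}^n(I-a_jQ)$. Let $\Phi_n=0$ for $n\le n_0$, and $\Phi_n=(I-a_nQ)\Phi_{n-1}+a_nI$ afterwards. Then
$$Q\Phi_n=I-A_{n_0,n},\qquad0\le A_{k,n}\le e^{-(t_n-t_k)Q}.$$
The stated properties of $\Phi_n$ follow, the lower bound by $1-e^{-x}\ge x/(1+x)$.

The difference $D_n=M_n-\Phi_n$ satisfies
$$D_n=A_{n_0,n}M_{n_0}-\sum_{k=n_0+1}^na_kA_{k,n}(Q_k-Q)M_{k-1}.$$
With $\tau=t_n-t_k$, we have $t_n\ge1+\tau$, and $\mu e^{-\mu\tau}\le K/(1+\tau)$ for $0\le\mu\le\|Q\|$. Thus
$$\|G_n^{1/2}A_{k,n}G_k^{1/2}\|\le K\big[(1+\tau)^{-1}+(1+\tau)^{-1/2}t_k^{-1/2}\big],\qquad\|G_n^{1/2}A_{n_0,n}\|\le Kt_n^{-1/2}.$$

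Put $\delta_n=\|D_n\|_{+n}$. For $k\le n$ we have $\|G_k^{1/2}M_{k-1}G_n^{1/2}\|\le2+\delta_{k-1}$. By (3) and $t_k=O(k)$, $\|Q_k-Q\|_{-k}\le Kt_k^{-\alpha/3}$. Comparing the resulting sum with
$$\int_1^t\big[(1+t-x)^{-1}+(1+t-x)^{-1/2}x^{-1/2}\big]x^{-\alpha/3}dx=O(t^{-\alpha/3}\log t)$$
gives $\delta_n\le Kt_n^{-\alpha/4}(1+\max_{k<n}\delta_k)$. Therefore $(\delta_n)$ is bounded, and then $\delta_n=O(t_n^{-\alpha/4})$.

Finally,
$$a_n^{-1}(M_n-M_{n-1})=A_{n_0,n-1}-QD_{n-1}-(Q_n-Q)M_{n-1}.$$
In the norm $\|\cdot\|_{+n}$, the three terms are $O(1/t_n)$, $O(\delta_{n-1})$ and $O(n^{-\alpha/3})$. ∎

Assume now H6. If $\omega>0$, then $a_n\ell_nh_n\to0$. For every $\omega$, Lemma 2 therefore gives, a.s.,
$$\omega\,a_s\max_{s\le j\le n\le s^+}\Big\|\sum_{k=j}^nN_k\Big\|_{-s}\to0, \tag{4}$$
$$S_n=C+\omega N_n+\rho_n,\qquad\|\rho_n\|_{-n}\to0, \tag{5}$$
where $\rho_n=(1-\omega)(C_n-C)-\omega(m\otimes\bar Y_n+\bar Y_n\otimes m+\bar Y_n\otimes\bar Y_n)$. Put $\Theta_n=D_nC+M_n\rho_n+\omega(M_n-M_{n-1})N_n$. By Lemma 1, (5), and (4) with $j=n$,
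$$B_n=\Phi_nC+\omega M_{n-1}N_n+\Theta_n,\qquad\|\Theta_n\|_{(n)}\to0 . \tag{6}$$

Let $\Pi_{s,n}=(I+a_{n-1}B_{n-1})\cdots(I+a_sB_s)$. Let $\bar\Pi_{s,n}$ be the same product with $\Phi_kC$ in place of $B_k$.

**Lemma 3.** *Assume H6. For each $s$, let $\mathcal X_s$ be a family of at most $r(s+1)$ $T_s$-measurable vectors with $|x|_s=1$. Then a.s.*
$$\max_{x\in\mathcal X_s}\ \max_{s\le n\le s^+}|\Pi_{s,n}x-\bar\Pi_{s,n}x|_s\to0 .$$

*Proof.* Let $\hat N_n=G_n^{-1/2}N_nG_n^{-1/2}$, and let $y,z$ be unit vectors. Under H5a, $\|\hat N_n\|\le Kt_n$ and $E\|\hat N_ny\|^2\le Kt_nh_n$. Under H5b, $E\|\hat N_ny\|^p\le K_p(d_nh_n)^{p/2}$ and $E\langle\hat N_ny,z\rangle^2\le Kh_n$. If $\omega>0$, H6 thus gives a $\gamma>0$ such that, uniformly in $y,z$ and for each $p\ge2$,
$$a_nE\|\hat N_ny\|^2\to0,\quad a_nE\langle\hat N_ny,z\rangle^2\le Kn^{-\gamma},\quad E\|a_n\hat N_ny\|^p\le K_pa_nn^{-\gamma(p-2)}. \tag{7}$$

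Since $\|\Phi_kC\|_{(k)}\le2q$, there is $K_0$ with $\|\bar\Pi_{s,n}\|_{(s)}\le K_0-1$ on all windows. For $x\in\mathcal X_s$, put $x_k=\Pi_{s,k}x$, $\bar x_k=\bar\Pi_{s,k}x$ and $W_n=\sum_{k=s}^{n-1}\Delta_k$, where
$$\Delta_k=\omega a_kG_s^{1/2}M_{k-1}N_kx_k\,\mathbf 1\{|x_k|_s\le K_0,\ \|M_{k-1}\|_{+k}\le3,\ \|W_k\|\le1\}.$$
The process $\|W_n\|^2-\sum_{k<n}E_k\|\Delta_k\|^2$ is a martingale with increments
$$2\langle W_k,\Delta_k\rangle+\|\Delta_k\|^2-E_k\|\Delta_k\|^2 . \tag{8}$$
By (7), over the window their conditional variances sum to at most $Ks^{-\gamma}$, and their $p$th absolute moments to at most $K_ps^{-\gamma(p-2)}$. Also $\sum E_k\|\Delta_k\|^2=o(1)$, uniformly. By P4 with $p$ large and the Borel–Cantelli lemma, $\max_{x,n}\|W_n\|\to0$ a.s.

For large $s$, up to and including the first $n$ with $|x_n|_s>K_0$, (6) now gives
$$x_n-\bar x_n=\sum_{k=s}^{n-1}a_k\big[\Phi_kC(x_k-\bar x_k)+\Theta_kx_k\big]+G_s^{-1/2}W_n .$$
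By Gronwall's inequality, $|x_n-\bar x_n|_s=o(1)$ uniformly. In particular $K_0$ is not exceeded in the window. ∎

### 6.3 Proof of Theorem 1 and Corollary 2

*Outline of the proof.* The operators $Q\Phi_n$ converge only strongly, so perturbation theory in operator norm does not apply. In Step 1 we construct a norm in which the mean recursion still has a gap. Step 2 deduces a dichotomy for the random recursion, and Step 3 shows that the initial vectors lie on its fast side. Steps 4 and 5 treat the eigenvectors and the eigenvalues.

**Step 1.** Let $F_n=Q\Phi_n$ and $J_n=t_n^{-1/2}\Phi_nQ^{1/2}$. These are nonnegative contractions, and $F_n\to I$, $J_n\to0$ strongly. Choose $\eta>0$ such that $\lambda_*=\lambda_{r+1}+2\sqrt{q\eta}<\lambda_r$. Let $P$ be the projector on $\{v_1,\dots,v_r\}^\perp$. For $x\in H$, put
$$u=Q^{1/2}x,\quad\xi_i(x)=\langle v_i,u\rangle,\quad y=Pu,\quad w=t_n^{-1/2}x,$$
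$$\nu_n(x)^2=\langle Ry,y\rangle+\eta\|y\|^2+\eta\|w\|^2 .$$
Then $\sum_{i\le r}\xi_i^2+\nu_n^2\asymp|x|_n^2$, uniformly in $x$ and $n$.

The map $x\mapsto x+a_n\Phi_nCx$ adds $a_nF_nRu$ to $u$ and $a_nJ_nRu$ to $w$. Since $F_nv_i\to v_i$ and $J_nv_i\to0$, it adds $a_n\lambda_i\xi_i$ to $\xi_i$, $a_nPF_nRy$ to $y$ and $a_nJ_nRy$ to $w$, up to errors $o(a_n)\|u\|$ that are uniform in $x$. Using $\|Ry\|^2\le\lambda_{r+1}\langle Ry,y\rangle$, we get
$$\langle Ry+\eta y,F_nRy\rangle+\eta\langle w,J_nRy\rangle\le\|Ry\|^2+\eta\|Ry\|(\|y\|+\|w\|)\le\lambda_*\nu_n(x)^2 .$$
As $\nu_{n+1}\le\nu_n$, it follows that on windows, uniformly in $x$,
$$\xi_i(\bar\Pi_{s,n}x)=e^{\lambda_i\tau_{s,n}}\xi_i(x)+o(|x|_s),\qquad\nu_n(\bar\Pi_{s,n}x)\le e^{\lambda_*\tau_{s,n}}\nu_s(x)+o(|x|_s). \tag{9}$$

**Step 2.** Let $H_0$ be the space of finite linear combinations of the $e_j$. By H2, $\Pi_{1,s}H_0$ is dense in $H$. For each $s$ and $i\le r$, let $b_s^i$ be the first rational combination of the $e_j$, in a fixed enumeration, such that
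$$|\Pi_{1,s}b^i_s-\Phi_sQ^{1/2}v_i|_s\le1/s .$$
It is $T_s$-measurable, and
$$Q^{1/2}\Pi_{1,s}b_s^i\to v_i,\qquad t_s^{-1/2}\Pi_{1,s}b^i_s\to0 . \tag{10}$$
Let $\mathcal B_s=\operatorname{span}(b_s^1,\dots,b_s^r)$ and $\mathcal B_0=\operatorname{span}(\tilde X^1_1,\dots,\tilde X_1^r)$. Apply Lemma 3 to $|\cdot|_s$-orthonormal bases of the spaces $\Pi_{1,s}\mathcal B_{s'}$, $0\le s'\le s$. Then a.s. (9) holds with $\Pi_{s,n}$ in place of $\bar\Pi_{s,n}$, uniformly on all these spaces.

Fix $i\le r$. Let $\lambda_i^-=\max(\lambda_{i+1},\lambda_*)<\lambda_i$ and
$$\sigma^+=\Big(\sum_{j\le i}\xi_j^2\Big)^{1/2},\qquad\sigma_n^-=\Big(\sum_{i<j\le r}\xi_j^2+\nu_n^2\Big)^{1/2},$$
$$\mathcal W=\{x\in H:\ \limsup_n t_n^{-1}\log|\Pi_{1,n}x|_n\le\lambda_i^-\}.$$
The set $\mathcal W$ is a linear subspace and depends only on $(Z_n)$.

Let $s_0=1$ and $s_{j+1}=s_j^+$. For $x\in\mathcal B_{s'}\setminus\{0\}$, let $z_j\in[0,\infty]$ be the ratio $\sigma^-_{s_j}/\sigma^+$ at $\Pi_{1,s_j}x$. By (9), there are $\vartheta<1$, a sequence $\varepsilon_j\to0$ and a random index $j_0$, all independent of $x$ and $s'$, such that
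$$j\ge j_0,\quad s_j\ge s',\quad z_j<1\quad\Longrightarrow\quad z_{j+1}\le\vartheta z_j+\varepsilon_j<1 . \tag{11}$$
If $z_j<1$ for one such $j$, then $\sigma^+$ grows thereafter with exponent at least $\lambda_i$, so $x\notin\mathcal W$. Otherwise $\sigma^-\ge\sigma^+$ at all large $s_j$, and (9) gives $x\in\mathcal W$.

**Step 3.** Take $s=s_j$ with $j$ large. By (10), $b_s^1,\dots,b_s^i$ are linearly independent and every nonzero combination of them has $z_j<1$. Hence a.s. $H_0$ has dimension at least $i$ modulo $\mathcal W$.

For $k\le i$, the subspace $\mathcal L=\mathcal W+\operatorname{span}(\tilde X_1^1,\dots,\tilde X_1^{k-1})$ therefore omits some basis vector $e_j$. Condition on the data, on the preceding initial vectors, and on all coordinates of $\tilde X^k_1$ except the $j$th. If $e_j\notin\mathcal L$, at most one value of that coordinate puts $\tilde X_1^k$ in $\mathcal L$. By H4 and a union over $j$, $\tilde X^k_1\notin\mathcal L$ a.s.

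Thus $\mathcal E_i=\operatorname{span}(\tilde X^1_1,\dots,\tilde X^i_1)$ has dimension $i$ and meets $\mathcal W$ only at 0.

**Step 4.** Each unit vector of $\mathcal E_i$ satisfies the open condition $z_j<1$ for some $j\ge j_0$. By compactness and (11), one $j$ serves for all of them. Then (11) and (9) give $\sigma_n^-/\sigma^+\to0$ uniformly on $\Pi_{1,n}\mathcal E_i\setminus\{0\}$.

Consequently, for every $i\le r$, the space $Q^{1/2}\Pi_{1,n}\mathcal E_i$ converges to $\operatorname{span}(v_1,\dots,v_i)$. Moreover, uniformly on $\Pi_{1,n}\mathcal E_r$ and by (3),
$$\|x\|^2/t_n=o(|x|_n^2),\qquad\langle Q_{n-1}x,x\rangle=(1+o(1))\|Q^{1/2}x\|^2=(1+o(1))|x|_n^2 .$$
So the orthonormalization exists for large $n$, $|X_n^i|_n\to1$ and $\|X_n^i\|^2=o(t_n)$. By induction on $i$, the distance from $Q^{1/2}X_n^i$ to $\{v_i,-v_i\}$ tends to 0.

The vectors $X^i_{n+1}$ are obtained by orthonormalizing the $\Pi_{n,n+1}X_n^i$. By Lemma 3, the latter differ from the $X^i_n$ by $o(1)$ in the norm $|\cdot|_n$, so they are asymptotically $Q_n$-orthonormal. Hence $|X^i_{n+1}-X_n^i|_n\to0$ and the signs are eventually constant. Finally $|\bar Y_{n-1}|_{-n}\to0$ by Lemma 2, which gives the second part of (1).

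**Step 5.** Let $V_1=0$ and $V_{n+1}=(1-a_n)V_n+a_nS_n$. On a window with $s$ large, the weights $a_k\prod_{k<j<n}(1-a_j)$ are at most $a_s$ and have total variation at most $2a_s$. Summation by parts, (4) and (5) give
$$\|V_n-C\|_{-n}\le(e^{-\tau_{s,n}}+o(1))\|V_s-C\|_{-s}+o(1).$$
Hence $\|V_n-C\|_{-n}\to0$. Next,
$$U_{n+1}-M_nV_{n+1}=(1-a_n)\big[(U_n-M_{n-1}V_n)-(M_n-M_{n-1})V_n\big].$$
By Lemma 1, $\epsilon_n=\|U_n-M_{n-1}V_n\|_{(n)}$ satisfies $\epsilon_{n+1}\le(1-a_n+o(a_n))\epsilon_n+o(a_n)$, so it tends to 0.

It follows that $\|U_n-\Phi_nC\|_{(n)}\to0$. Thus $|U_nX_n^i|_n$ is bounded and
$$Q^{1/2}U_nX_n^i=F_nRQ^{1/2}X^i_n+o(1)\to\pm\lambda_iv_i .$$
By (3), $\Lambda^i_n\to\lambda_i$. ∎

*Proof of Corollary 2.* The modified process is invariant under translation, so we may take $m=0$. By Lemma 2, the modification changes $\rho_n$ by $O(\ell_n/\sqrt n)=o(1)$ in the norm $\|\cdot\|_{-n}$. Thus (5) still holds and the proof above applies. ∎

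### 6.4 A lower bound on the fluctuations

Let $Z$ be Gaussian, $\omega=1$ and $\alpha<1$. Let $\pi_n$ be the number of $j$ with $\mu_j\ge1/t_n$. Suppose that, for some $\gamma>0$,
$$a_nh_n+h_n\ell_n/n=O(n^{-\gamma}), \tag{12}$$
and let $s\to\infty$ along a sequence on which $\pi_s\ge s^\gamma$. *In Sections 6.4 to 6.6, estimates on the window $[s,s^+]$ hold outside events whose probability tends to 0.* Logarithmic factors and random constants are absorbed by decreasing $\gamma$.

Write $h=h_s$. Let $x_s$ be a positive multiple of $\tilde X_s^1$, let $x_k=\Pi_{s,k}x_s$, and put
$$u_k=Q^{1/2}x_k,\quad\xi_k=\langle v_1,u_k\rangle,\quad\theta_k=h^{-1/2}\langle m,x_k\rangle,\quad\zeta_k=h^{1/2}\langle\bar Y_{k-1},x_k\rangle .$$
Let $w_k=(\|u_k\|^2+\theta_k^2+\zeta_k^2)^{1/2}$, and choose the multiple so that $w_s=1$. Fix $K_0\ge2$. Let $\hat n$ be the first $k\ge s$ such that $w_k>K_0$ or $k=s^+$.

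**Step 1. Decomposition.** Let $g_k=\langle Y_k,x_k\rangle$. For $k<\hat n$ it is conditionally Gaussian with bounded variance, so $|g_k|\le\log s$. Likewise $\|Y_k\|\le\log s$ for all $k\le s^+$. We have
$$N_kx_k=(h^{1/2}\theta_k+g_k)Y_k+g_km-Cx_k . \tag{13}$$
The operator $M_k^\circ=M_{k-1}-a_k(Q_{k-1}M_{k-1}-I)$ is $T_k$-measurable. Since $\|M_{k-1}\|\le Kt_s\le Ksa_s$ and $\|Q_k-Q_{k-1}\|\le Ks^{-1}\log^2s$, we get $\|M_k-M^\circ_k\|\le Ka_s^2\log^2s$. By Lemma 1, both $M_k$ and $M_k^\circ$ are within $s^{-\gamma}$ of $\Phi_s$ in the norm $\|\cdot\|_{+s}$.

Define the martingale differences
$$\Delta_k=a_kM^\circ_kN_kx_k\,\mathbf 1\{k<\hat n,\ \|M_k^\circ-\Phi_s\|_{+s}\le s^{-\gamma}\},$$
and put $y_k=Cx_k-h^{-1/2}\zeta_km$. For $k<\hat n$ we have $|y_k|_{-s}\le K$ and
$$x_{k+1}-x_k=\Delta_k+a_k(\Phi_sy_k+r_k),\qquad|r_k|_s\le s^{-\gamma}. \tag{14}$$
Indeed,
$$r_k=(M_k-M_k^\circ)N_kx_k+(M_k-\Phi_s)y_k-M_k\big[k^{-1}(g_k-h^{-1/2}\zeta_k)m+\langle\bar Z_k,x_k\rangle\bar Y_k\big].$$
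In the norm $|\cdot|_s$, these terms are $O(a_s^2h^{1/2}\log^4s)$, $O(s^{-\gamma})$ and $O(s^{-1}h^{1/2}\log s+\sqrt{h\ell_s/s})$, so (12) applies.

**Step 2. Scalar coordinates.** For a $T_k$-measurable vector $z_k$, (13) gives
$$E_k\langle z_k,\Delta_k\rangle^2\le Ka_k^2h\,|z_k|_{-s}^2 . \tag{15}$$
If $|z_k|_{-s}\le1$, the partial sums of $\langle z_k,\Delta_k\rangle$ are therefore $O(s^{-\gamma})$, by Doob's inequality and (12). For $n\le\hat n$ we obtain
$$\begin{aligned}\xi_n&=\xi_s+\sum_{k=s}^{n-1}a_k\langle Q^{1/2}v_1,\Phi_sy_k\rangle+O(s^{-\gamma}),\\ \theta_n&=\theta_s+\sum_{k=s}^{n-1}a_kh^{-1/2}\langle m,\Phi_sy_k\rangle+O(s^{-\gamma}),\\ \zeta_n&=\zeta_s+O(s^{-\gamma}).\end{aligned} \tag{16}$$
For the last line, write
$$\zeta_{k+1}-\zeta_k=h^{1/2}\langle\bar Y_{k-1},x_{k+1}-x_k\rangle+h^{1/2}k^{-1}\langle Y_k-\bar Y_{k-1},x_{k+1}\rangle .$$
The first terms sum to $O(s^{-\gamma})$ by (14) and (15), because $h^{1/2}|\bar Y_{k-1}|_{-s}\le s^{-\gamma}$. For the second, use $|Y_k-\bar Y_{k-1}|_{-s}\le K\sqrt{\ell_s}$ and $|x_{k+1}-x_k|_s\le Ka_s\sqrt{h\ell_s}\log s$. They sum to at most $K(h^{1/2}/(sa_s)+h\ell_s/s)\log s$ in absolute value. This is $O(s^{-\gamma})$ by (12) and $h\le Ksa_s$.

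**Step 3. The vector martingale.** Choose orthonormal eigenvectors $\varphi_j$ of $Q$, each lying in one block, so that $\langle C\varphi_j,\varphi_j\rangle=\mu_j$. Let $P_s$ be the projector on the first $\pi_s$ of them. Put $L_k=P_sQ^{1/2}M_k^\circ$ and $\Delta'_k=P_sQ^{1/2}\Delta_k$.

Suppose the indicator in $\Delta_k$ equals 1. Then $\|L_kC^{1/2}\|\le K$ and, for $j\le\pi_s$, Lemma 1 gives
$$\|C^{1/2}L_k^*\varphi_j\|\ge\mu_j\langle\Phi_s\varphi_j,\varphi_j\rangle-o(1)\ge\tfrac14-o(1).$$
Hence $\operatorname{tr}(L_kCL_k^*)\asymp\pi_s$. Conditioning $Y_k$ on $g_k$ subtracts from $C$ an operator of rank at most one that is dominated by $C$. This lowers the trace by at most $K$. Given $g_k$, only the first term of (13) is random. Since $E_kg_k^2\ge\lambda_1\xi_k^2$, we conclude that
$$E_k\|\Delta_k'\|^2\ge c\,a_k^2\pi_s(h\theta_k^2+\xi_k^2).$$

By (13) we also have $E_k\|\Delta'_k\|^4\le K(a_k^2\pi_sh)^2$. Let $W_n=\sum_{k=s}^{n-1}\Delta_k'$, so that $E\|W_n\|^2\le Ka_s\pi_sh$. The decomposition (8) and the bound (15) give
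$$E\Big(\|W_n\|^2-\sum_{k=s}^{n-1}E_k\|\Delta'_k\|^2\Big)^2\le K(a_s\pi_sh)^2(\pi_s^{-1}+a_s).$$
By (14), $\|W_n\|\le\|u_n-u_s\|+K\tau_{s,n}$ for $n\le\hat n$. Thus, for any deterministic $n=n(s)$ in the window, Chebyshev's inequality gives, on $\{n\le\hat n\}$,
$$\big(\|u_n-u_s\|+K\tau_{s,n}\big)^2\ge a_s\pi_s\Big[c\sum_{k=s}^{n-1}a_k(h\theta_k^2+\xi_k^2)-hs^{-\gamma}\Big]. \tag{17}$$

### 6.5 Proof of Theorem 2

If $\alpha\ge1/2$, then (2) holds because $j\mu_j\to0$, and Corollary 1 applies.

Let $\alpha<1/2$ and $\beta=\alpha/(1-\alpha)<1$, so that $a_n\asymp t_n^{-\beta}$. With $\pi(t)=\#\{j:\mu_j\ge1/t\}$, condition (2) is equivalent to $\pi(t)=o(t^\beta)$, and hence to $a_n\pi_n\to0$. If it holds, dominated convergence in
$$d_n=\int_0^\infty\frac{\pi(t_nx)}{(1+x)^2}\,dx$$
gives $a_nd_n\to0$. As $h_n=1$, H6 holds and Theorem 1 applies.

If (2) fails, then $a_s\pi_s\ge c_0>0$ along a sequence of values of $s$. Section 6.4 applies with $h=1$, $\theta_k=0$ and $K_0=2$. Suppose the event of consistency has positive probability. On this event, by (1),
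$$\sup_{k\ge s}\frac{\|u_k-\xi_kv_1\|+|\zeta_k|}{|\xi_k|}\to0,$$
and in particular $|\xi_s|\to1$.

Let $\eta>0$ be small, and let $n$ be the first index with $\tau_{s,n}\ge\eta$. By (16), $|\xi_k-\xi_s|\le K\eta+o(1)$ for $k\le\min(n,\hat n)$, with $K$ independent of $\eta$. Hence $n\le\hat n$, $|\xi_k|\ge1/2$ for $s\le k\le n$, and $\|u_n-u_s\|\le K\eta+o(1)$. Inequality (17) then yields $K\eta^2+o(1)\ge c\,c_0\,\eta$, which is false for small $\eta$. ∎

### 6.6 Proof of Theorem 3

Let $H^1=H^2=H^3$ be the space of square summable sequences, and let $b>1$. Let each diagonal block of $Q$ be $\operatorname{diag}(j^{-b})$. Let $f$ be the unit vector with coordinates proportional to $j^{-1/2}/\log(j+1)$. Let $R$ have diagonal blocks $I$ and off-diagonal blocks $f\otimes f-\frac12I$.

The subspace $\mathcal D=\{(x,x,x)\}$ is invariant under $Q$ and $R$. On $\mathcal D$ we have $R=2v_1\otimes v_1$, with $v_1=(f,f,f)/\sqrt3$. On $\mathcal D^\perp$, $R$ acts in each block as $\frac32I-f\otimes f$. Thus $C=Q^{1/2}RQ^{1/2}$ is the covariance of a centered Gaussian vector $Y$ satisfying H1a,b, with $\lambda_1=2$ and $\lambda_2=3/2$. (The operator $C$ is singular, which H1a allows.)

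Since $\alpha<2/3$, we can choose $\beta$ with
$$\alpha/2<\beta<\min(\alpha,1-\alpha).$$
Take $b=(1-\alpha)/\beta$. Then $\pi_n\asymp d_n\asymp\ell_n\asymp n^\beta$, so $a_nd_n\to0$. By Theorem 1 the process is consistent for $Z=Y$.

Now let $Z=Y+m$, where $m=(m_0,m_0,m_0)/\sqrt3\in\mathcal D$ and $m_0=(j^{-b/2})_{j\ge1}$. Then $h_n=1+d_n/3$. As $\beta<\alpha$ and $\beta<1/2$, (12) holds, while
$$a_s\pi_sh_s\asymp s^{2\beta-\alpha},\qquad 2\beta-\alpha>0. \tag{18}$$
Put
$$\lambda=2\langle Q\Phi_sv_1,v_1\rangle,\qquad\chi=h^{-1}\langle\Phi_sm,m\rangle,\qquad\kappa=h^{-1/2}\langle\Phi_sm,Q^{1/2}v_1\rangle .$$
By Lemma 1, $\lambda\to2$, $\frac13\le\chi\le2$ for large $s$, and
$$\kappa\asymp h^{-1/2}\sum_j\min(1,t_sj^{-b})f_j\asymp1/\log s .$$

Because $R=2v_1\otimes v_1$ on $\mathcal D$, the equations (16) form a closed system. By Gronwall's inequality, for $n\le\hat n$ the triple $(\xi_n,\theta_n,\zeta_n)$ is within $O(s^{-\gamma})$ of the value at time $\tau_{s,n}$ of the solution of
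$$\xi'=\lambda\xi-\kappa\zeta,\qquad\theta'=2\kappa\xi-\chi\zeta,\qquad\zeta'=0,$$
started at $(\xi_s,\theta_s,\zeta_s)$. On $[0,2]$, the Euclidean norm of this solution is at most an absolute constant $K_1\ge1$. Take $K_0=3K_1$.

Suppose the event of consistency has positive probability. On it, $\|u_k\|\le2|\xi_k|$ for all $k\ge s$ when $s$ is large. Hence $w_k\le2K_1+o(1)$ for $k\le\hat n$, which forces $\hat n=s^+$. Also the initial triple has norm at least $1/2$.

The function $\theta(\tau)$ is a linear combination of $1$, $\tau$ and $e^{\lambda\tau}$, with $\lambda$ near 2. By equivalence of norms in finite dimension,
$$\int_0^1\theta(\tau)^2d\tau\ge c\,\big(\theta(0)^2+\theta'(0)^2+\theta''(0)^2\big).$$
Now
$$\theta'(0)=2\kappa\xi_s-\chi\zeta_s,\qquad\frac{\theta''(0)}{2\kappa}=\lambda\xi_s-\kappa\zeta_s .$$
This linear map of $(\xi_s,\zeta_s)$ has bounded coefficients, and its determinant $\lambda\chi-2\kappa^2$ is at least $1/2$ for large $s$. Therefore $\int_0^1\theta^2\ge c\kappa^2$, and so
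$$\sum_{k=s}^{s^+-1}a_k\theta_k^2\ge c/\log^2s .$$
Apply (17) with $n=s^+$. Its left side is bounded. By (18), its right side is at least $c\,s^{2\beta-\alpha}/\log^2s$, which tends to infinity. This contradiction proves the theorem. ∎
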